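\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem*{restated}{Proposition~\ref{prop:main}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lrs}{\texttt{$l_0$-RS}}

\title{A Shorter Proof of the Query Complexity of\\
Random Search for Sparse Black-Box Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the query guarantee of Croce et al.\ for the sparse
black-box attack \lrs{}. The guarantee consists of an exact formula and a
logarithmic upper bound for the expected time to select $k$ of the $m$ smallest
weights of a linear model. We obtain the formula by summing a single one-step
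identity, and the bound by estimating one factor in each term of the formula.
Geometric waiting times, partial fractions and lower bounds on harmonic numbers
are no longer needed. Moreover, the shorter argument applies to every
initialization and improves the factor $(\ln k+2)/(m-k)$ in the bound to
$(\ln k+1)/(m-k+1)$.
\end{abstract}

\section{Introduction}
A sparse adversarial attack tries to change the decision of a classifier by
modifying at most $k$ of its $d$ input features. If only the scores of the
classifier are visible, the useful features have to be found through queries.
The attack \lrs{}, part of the \texttt{Sparse-RS} framework of \citet{croce},
does this by random search: it exchanges some of the modified features for new
ones and keeps the exchange if the loss goes down.

To explain its efficiency, \citet[Proposition~4.1]{croce} study a linear model
with one exchange per query. Starting with none of the $m$ smallest weights,
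where $m>k$, they show that the number $t_k$ of queries until $k$ of them are
selected satisfies
\begin{equation}\label{eq:original}
\Exp[t_k]=(d-k)k\sum_{i=0}^{k-1}\frac{1}{(k-i)(m-i)}
<(d-k)k\,\frac{\ln k+2}{m-k}.
\end{equation}
Their proof splits the run into geometric waiting times. It then expands the sum
in partial fractions, rewrites it through three harmonic numbers, and estimates
each of them.

\textbf{Contributions.}
That proof is already elementary, and we introduce no new general technique. We
show that after its first step, which counts the useful exchanges, the rest can
be replaced by a few lines.
\begin{itemize}
\item \textbf{Exact formula}: we sum the one-step probabilities over time. This
requires no independence argument and no conditioning at random times.
\item \textbf{Upper bound}: the inequality $m-i\geq m-k+1$ makes the closed form
of the sum unnecessary and gives a strictly smaller bound.
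\item \textbf{Scope}: the same lines cover an arbitrary initial set and the case
$m=k$.
\end{itemize}
The complete proof is in App.~\ref{app:proof} and relies on no cited result.

\section{Random search on linear models}\label{sec:setting}
We use the setting of \citet{croce}. Let $x\in\{0,1\}^d$ have label
$y\in\{-1,1\}$, and let $v\in\mathbb{R}^d$ define a linear classifier. Flipping
the features in $M\subset U=\{1,\ldots,d\}$ changes the margin
$y\langle v,x\rangle$ by
\[
L(M)=\sum_{j\in M}w_j,\qquad w_j=y\,v_j(1-2x_j).
\]
The attacker looks for a set of size $k$ with small $L$. We fix $1\leq k<d$ and
$k\leq m\leq d$, and let $G\subseteq U$ index the $m$ smallest weights. As is
implicit in the original analysis, the weights in $G$ are strictly smaller than
those outside $G$ (see Remark~\ref{rem:ties} for a tie at the boundary).

\textbf{\lrs{} with single exchanges.}
The choice $\alpha^{(i)}=1/k$ in \lrs{} gives the following iteration, started
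from a set $M_0$ of size $k$. Given $M_t$, draw $(p,q)$ uniformly from the
$(d-k)k$ pairs in $M_t\times(U\setminus M_t)$ and query $L$ at
$M'=(M_t\setminus\{p\})\cup\{q\}$. Set $M_{t+1}=M'$ if the loss decreases, that
is if $w_q<w_p$, and $M_{t+1}=M_t$ otherwise. We let the iteration run
indefinitely and define
\[
I_t=|M_t\cap G|,\qquad t_k=\inf\{t\geq0: I_t=k\}.
\]
As in Eq.~\eqref{eq:original}, the initial evaluation of $L(M_0)$ is not counted.

\textbf{Earlier analyses.}
Adding up the waiting times for successive improvements is the classical coupon
collector argument, known for search heuristics as the fitness level method
\citep{wegener}. \citet[Theorem~3]{neumann} use it to bound the time a closely
related local search needs to optimize a linear function under a cardinality
constraint, which corresponds to $m=k$. \citet{doerrkoetzing} express the
expected runtime through the probabilities of visiting and of leaving each level.
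Our Eq.~\eqref{eq:summed} is an instance of their formula, which they derive from
the additive drift theorem of \citet{heyao}. We obtain it directly by counting
expected visits, a standard device for absorbing Markov chains \citep{kemeny};
elementary proofs of additive drift also sum over time in this way
\citep{lengler}. The multiplicative drift theorem \citep{djw}, applied to
$k-I_t$, would yield our upper bound as well, but not the exact formula.

The nearest recent result is that of \citet{yanlau}, who state the exact sum in
an additive model for general initial and target levels. Their stated upper bound
amounts to replacing every term by the largest one. For target level $k$ it
reads, in our notation, $(d-k)k\cdot k/(m-k+1)$. It thus has the same denominator
as ours, but a factor $k$ in place of the logarithm, and does not give the
inequality in Eq.~\eqref{eq:original} in general.

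\section{Query complexity of $l_0$-RS}
We prove the guarantee in the following form.

\begin{proposition}\label{prop:main}
If \lrs{} with single exchanges starts from a set with $|M_0\cap G|=i_0$, then
\[
\Exp[t_k]=(d-k)k\sum_{i=i_0}^{k-1}\frac{1}{(k-i)(m-i)}
\leq(d-k)k\,\frac{\ln k+1}{m-k+1}.
\]
\end{proposition}

The original proof assumes $i_0=0$. In that case the equality above is the one in
Eq.~\eqref{eq:original}, and for $m>k$ our bound has a smaller numerator and a
larger denominator. Hence Proposition~\ref{prop:main} implies
Eq.~\eqref{eq:original} in full, including the strict inequality.

The idea of the proof, given in App.~\ref{app:proof}, is that the probability of
being at level $i$ is a fixed multiple of the probability of leaving it at that
moment. Since each level on the way is left exactly once, this multiple is the
expected time spent there.

\textbf{Comparison of the proofs.}
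Table~\ref{tab:comparison} lists the ingredients of both arguments. The original
one evaluates the sum in closed form before estimating it. Skipping this
evaluation costs asymptotically nothing when the expected number of queries is
sublinear in $d$, which is the regime the result is meant for
(Remark~\ref{rem:tight}).

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\textit{step} & \citet{croce} & \textit{this paper}\\
\toprule
one query & count the useful pairs & the same count\\
exact formula & geometric waiting times between hitting times
              & sum the one-step identity\\
closed form & partial fractions, giving $H_k-H_m+H_{m-k}$ & not needed\\
upper bound & bound $H_k,H_{m-k}$ above and $H_m$ below,
            & use $m-i\geq m-k+1$,\\
            & then compare the logarithms & then bound $H_k$ above\\
\midrule
resulting factor & $(\ln k+2)/(m-k)$ & $(\ln k+1)/(m-k+1)$\\
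\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs, with $H_n=\sum_{j=1}^n 1/j$.}
\label{tab:comparison}
\end{table}

\section{Conclusion}
The query guarantee for \lrs{} on linear models follows from one counting identity
and the estimate $H_k\leq\ln k+1$. This route is shorter than the original one and
gives a slightly better bound, valid for every initialization.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section*{Organization of the appendix}
\begin{itemize}
\item Sec.~\ref{app:proof}: proof of Proposition~\ref{prop:main}.
\item Sec.~\ref{app:remarks}: remarks on the assumptions and on tightness, none of
which is used in the proof.
\end{itemize}

\section{Query complexity of $l_0$-RS: proof}\label{app:proof}

\begin{restated}
If \lrs{} with single exchanges starts from a set with $|M_0\cap G|=i_0$, then
\[
\Exp[t_k]=(d-k)k\sum_{i=i_0}^{k-1}\frac{1}{(k-i)(m-i)}
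\leq(d-k)k\,\frac{\ln k+1}{m-k+1}.
\]
\end{restated}

\begin{proof}
A pair with $p\notin G$, $q\in G$ is accepted and raises $I_t$ by one, a pair with
$p\in G$, $q\notin G$ is rejected, and the other pairs do not affect $I_t$. If
$I_t=i$, exactly $(k-i)(m-i)$ of the $(d-k)k$ equally likely pairs are of the
first kind. Thus, for $0\leq i<k$,
\[
\Prob[I_t=i]=\frac{(d-k)k}{(k-i)(m-i)}\;\Prob[I_t=i,\ I_{t+1}=i+1].
\]
Sum these nonnegative terms over all $t\geq0$ and $i<k$. As $I_t$ never decreases,
$t_k$ is the number of times $t$ with $I_t<k$, and each step $i\to i+1$ occurs at
most once. Therefore
\begin{equation}\label{eq:summed}
\Exp[t_k]=\sum_{i=0}^{k-1}\frac{(d-k)k}{(k-i)(m-i)}\;
\Prob[\text{the step } i\to i+1 \text{ occurs}].
\end{equation}
This is finite, so almost surely $I_t$ climbs from $i_0$ to $k$, making exactly
the steps with $i\geq i_0$. This proves the equality. The inequality follows from
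$m-i\geq m-k+1$ and
$\sum_{i=0}^{k-1}\frac{1}{k-i}\leq1+\int_1^k\frac{ds}{s}=1+\ln k$.
\end{proof}

\section{Query complexity of $l_0$-RS: additional remarks}\label{app:remarks}

\begin{remark}[Random initialization]
The bound does not depend on $i_0$, so by conditioning on $M_0$ it also holds for
the uniform initialization used in practice. The exact value is then the average
of the formula over $i_0$. In particular, the equality in Eq.~\eqref{eq:original}
requires $M_0\cap G=\emptyset$ almost surely.
\end{remark}

\begin{remark}[Ties]\label{rem:ties}
Ties inside $G$ or outside $G$ play no role in the proof. If the $m$-th and
$(m+1)$-th smallest weights coincide, let $G$ consist of all $m'>m$ indices whose
weight is at most this value. Proposition~\ref{prop:main} then holds with $m'$ in
place of $m$. Its upper bound decreases in $m$, and so remains valid as written.
\end{remark}

\begin{remark}[The case $m=k$]
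Here the sum is at most $\sum_{j=1}^k j^{-2}$, which recovers the bound
$\Exp[t_k]<\frac{\pi^2}{6}(d-k)k$ noted by \citet{croce}.
\end{remark}

\begin{remark}[Tightness]\label{rem:tight}
Let $i_0=0$. Since $m-k+1\leq m-i\leq m$, the exact formula gives
\[
(d-k)k\,\frac{H_k}{m}\;\leq\;\Exp[t_k]\;\leq\;(d-k)k\,\frac{H_k}{m-k+1}.
\]
The sets $M_0$ and $G$ are disjoint, so $d\geq m+k\geq2k$ and $d-k\geq d/2$. If
$\Exp[t_k]\leq\varepsilon d$ with $\varepsilon<1/2$, the lower bound yields
$k/m\leq kH_k/m\leq2\varepsilon$. The two bounds then differ by a factor of at
most $1/(1-2\varepsilon)$. Thus replacing $m-i$ by $m-k+1$ is asymptotically exact
whenever $\Exp[t_k]=o(d)$.
\end{remark}

\end{document}
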